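# An area law for stabilization by delay in linear stochastic approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— Delayed updates can stabilize a root that is unstable for ordinary stochastic approximation. We determine how much instability can be removed in this way. We consider affine mean fields and the last iterate of any scheme that adds past evaluations with nonnegative scalar gains. Delays and gains may be time-varying, random and unbounded, but may not depend on the observations. Call a set of eigenvalues stabilizable if each of its compact subsets is stabilized by one such scheme. We prove that a stabilizable set containing the imaginary axis outside $(-ia,ia)$ covers an area of at most $\pi a^2/2$ in the right half-plane. Conversely, i.i.d. delays stabilize regions with a monotone boundary whose size is below a fixed fraction of this bound. Up to logarithmic factors, the best gain margin for an unstable eigenvalue $\lambda$ near the imaginary axis is $(|\lambda|/\mathrm{Re}\,\lambda)^{1/2}$, and the optimal iteration complexity of these schemes on noiseless bilinear games with condition number $\kappa$ is $\kappa^4$.**

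***Index Terms*— stochastic approximation; time-delay systems; fundamental limitations; learning in games**

## I. Introduction

Stochastic approximation [1], [2] seeks a root $\theta^*$ of $f\colon\mathbb R^p\to\mathbb R^p$ from noisy evaluations. When the evaluations arrive late, it takes the form

$$\theta_{n+1}=\theta_n+\alpha_n\big[f(\theta_{n-d_n})+\xi_{n+1}\big].\tag{1}$$

Without delay, the classical theory requires the Jacobian at $\theta^*$ to be Hurwitz. Mahajan, Niculescu and Vidyasagar [3] showed that, for a constant step size and delay, (1) is governed by a delay-differential equation (DDE). They observed in a two-delay example that a longer delay may restore stability, and they proposed this effect as a subject for further study.

A learning algorithm does not know the Jacobian. So the effect is useful only if one pattern of delays works for a whole set of possible eigenvalues. We ask how large this set can be. To cover all patterns at once, we study

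$$\theta_{n+1}=\theta_n+\sum_{k=0}^{n}w_{n,k}\big[f(\theta_k)+\xi_{n+1,k}\big],\qquad w_{n,k}\ge0,\tag{2}$$

with $f$ affine. We call $w=(w_{n,k})$ a *schedule*. This model includes (1) and any number of devices with different latencies. It also includes heavy-ball momentum and the query sequence of Nesterov's method, with arbitrary nonnegative time-varying parameters. We exclude negative and matrix gains, such as the gain in Example 3 of [3], because they can stabilize without any delay.

We make two contributions. The first is an *area law*. If stability is required on the imaginary axis outside $(-ia,ia)$, then the stabilizable part of the right half-plane has area at most $\pi a^2/2$ (Theorem 1). For regions with a monotone boundary, this is sharp up to an absolute constant. Iteration (1) with a constant step size and i.i.d. delays suffices, and its mean-square error is $\mathcal O(\alpha)$ (Theorem 2).

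The second concerns eigenvalues with moduli in $[1,\kappa]$. Up to logarithmic factors, a schedule can stabilize a radial segment tilted into the right half-plane by an angle of order $\kappa^{-2}$, and no more. Even on the imaginary axis, order $\kappa^4$ steps are necessary and sufficient (Theorem 3).

Convergence results for delayed stochastic approximation, such as [4], [5], assume that the undelayed dynamics is stable, and [6] studies how delay destroys that stability. Stabilization of particular systems by constant, distributed and time-varying delays is well established [7]–[10]. We are not aware of an earlier limit on this effect that holds for all schedules. The area law resembles Bode-type integral constraints [11]. Those concern time-invariant loops, and time variation can remove such limitations, as it does for the gain margin in [12]. For bilinear games, the remedies in [13]–[15] use negative momentum, extragradient steps or negative step sizes.

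Sec. II gives an example and the basic representation of a schedule. Sec. III contains the main results, Sec. IV applies them, and Sec. V concludes. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

## II. A Motivating Example and Background

For $f(\theta)=A\theta$ and no noise, (2) gives $\theta_n=Z_n(A)\theta_0$, where

$$Z_0=1,\qquad Z_{n+1}(\lambda)=Z_n(\lambda)+\lambda\sum_{k\le n}w_{n,k}Z_k(\lambda).\tag{3}$$

We call $Z_n$ a *schedule polynomial*. It has nonnegative coefficients and degree at most $n$.

**Example 1** Gradient descent-ascent for $\min_x\max_y xy$ has eigenvalues $\pm i$. Without delay, every step moves away from the solution. Now take $\alpha_n=1$ and cycles of 14 steps. The first six steps use the current iterate, and the last eight use the iterate from the start of the cycle. One cycle gives

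$$Z(\lambda)=(1+\lambda)^6+8\lambda,\qquad Z(\pm i)=0 .$$

Delay alone therefore solves this game. By continuity it also stabilizes some eigenvalues with positive real part. However, $|Z(1.1i)|>3$, so rescaling the payoff by ten percent makes the iteration diverge.

To analyze general schedules, consider

$$\dot x_\lambda(t)=\lambda\,w(t)\,x_\lambda(h(t)),\qquad x_\lambda(0)=1,\tag{4}$$

where $w\ge0$ is bounded, $0\le h(t)\le t$, and both are measurable. Recursion (3) is a special case with $w\equiv1$. Indeed, give step $n$ an interval $[t_n,t_{n+1})$ made of pieces of lengths $w_{n,k}$, and put $h=t_k$ on the $k$th piece. Then $x_\lambda(t_n)=Z_n(\lambda)$.

Picard iteration gives

$$x_\lambda(T)=\sum_{m\ge0}\lambda^m\int w(s_1)\cdots w(s_m)\,ds_1\cdots ds_m,\tag{5}$$

where the integral is over $s_j\in[0,T]$ with $s_j\le h(s_{j+1})$. Think of the update applied at time $s$ as a rod $[h(s),s]$. Then (5) sums over configurations of non-overlapping rods, so it is a hard-core partition function (see [16] for background). Picard iteration also gives a comparison principle: if $\lambda\ge0$, $y(0)=1$ and $\dot y\le\lambda w\,y(h)$, then $y\le x_\lambda$.

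**Remark 1** Updates in (1) must overtake one another to have a stabilizing effect. Here $Z_n$ is the independence polynomial of the intersection graph of the intervals $[k-d_k,k]$, $k<n$, with weights $\alpha_k$. If $k-d_k$ is nondecreasing, no interval meets three pairwise disjoint ones, so the graph is claw-free. Independence polynomials of claw-free graphs have only real zeros [17]. Weights are handled by repeating intervals, scaling and taking limits. Hence $Z_n(\lambda)=\prod_j(1+a_j\lambda)$ with $a_j>0$, and $|Z_n(\lambda)|\ge1$ whenever $\mathrm{Re}\,\lambda\ge0$.

## III. Stability Analysis of Stochastic Approximation with Arbitrary Delays

Our limitations are stated for (2) under the following assumptions.

(A1) $f(\theta)=A(\theta-\theta^*)$ with $A\in\mathbb R^{p\times p}$. We take $\theta^*=0$ and a deterministic $\theta_0$.

(A2) The schedule is deterministic or random, and the noise has zero mean given the whole schedule.

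Given the schedule, the mean of $\theta_n$ is then $Z_n(A)\theta_0$. A bound on $\limsup_n\mathbb E\|\theta_n\|^2$ that does not depend on $\theta_0$ therefore forces $\mathbb E|Z_n(\lambda)|^2\to0$ at every eigenvalue $\lambda$ of $A$. We ask for less than this.

**Definition 1** A schedule *stabilizes* $\lambda\in\mathbb C$ if $Z_n(\lambda)\to0$ in probability. A Borel set $\Lambda\subset\mathbb C$ is *stabilizable* if, for every compact $K\subset\Lambda$, one schedule stabilizes all points of $K$.

**Remark 2** Suppose that a schedule stabilizes all points of $K$, and fix a finite measure on $K$. By dominated convergence, the expected measure of $\{|Z_n|>1/2\}$ tends to zero. So there are deterministic schedule polynomials with $|Z|\le1/2$ on $K$ outside a set of arbitrarily small measure.

### A. The area law

For $Z(\lambda)=x_\lambda(T)$ as in (4) and $r>0$, define

$$U(r)=\log Z(r),\qquad \psi(r)=U(r)/r,\qquad q(r)=-\psi'(r).$$

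**Lemma 1** *The function $U$ is nondecreasing, $\psi$ is nonincreasing, and $\log|Z(\lambda)|\le U(|\lambda|)$.*

PROOF The first and last claims follow from (5). Let $0<\vartheta<1$ and $y=x_r^\vartheta$. Since $x_r(h(t))\le x_r(t)$,

$$\dot y=\vartheta rw\,x_r^{\vartheta-1}x_r(h)\le\vartheta rw\,y(h).$$

By comparison, $\vartheta U(r)\le U(\vartheta r)$. ∎

**Theorem 1** *Let $a>0$. If $\Lambda$ is stabilizable and contains $\{iy:|y|\ge a\}$, then*

$$\operatorname{Area}\big(\Lambda\cap\{\mathrm{Re}\,\lambda>0\}\big)\le\tfrac{\pi}{2}a^2 .$$

The proof uses classical potential theory [18], [19]. Its last step is a form of the known comparison between area and half-plane capacity (cf. [20]).

PROOF It suffices to bound the area of a compact set $E\subset\Lambda\cap\{\mathrm{Re}\,\lambda>0\}$.

*Step 1: a limit function.* By Remark 2, for each large integer $j$ there is a schedule polynomial with $|Z^{(j)}|\le1/2$ on $E\cup\{iy:a\le|y|\le j\}$, except on a subset of $E$ of area at most $2^{-j}$ and a subset of the axis of length at most $2^{-j}$. This polynomial is not constant. Put

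$$u_j=\frac{\log^+|Z^{(j)}|}{\log Z^{(j)}(1)} .$$

The $u_j$ are subharmonic, and Lemma 1 gives $0\le u_j(\lambda)\le u_j(|\lambda|)\le\max(1,|\lambda|)$. Pass to a subsequence that converges on $(0,\infty)$ to a function $\bar U$. Then $\bar U(1)=1$, $\bar U$ is nondecreasing, and $\bar U(r)/r$ decreases to some $\sigma\ge0$. In particular, $\bar U$ is continuous.

Let $u$ be the upper semicontinuous regularization of $\limsup_ju_j$. By the Brelot–Cartan theorem, $u$ is subharmonic and differs from $\limsup_j u_j$ only on a polar set, which has zero length and area. For $\lambda\ne0$ and $r>0$,

$$0\le u(\lambda)\le\bar U(|\lambda|),\qquad u(r)=\bar U(r)\ge\sigma r.\tag{6}$$

By the Borel–Cantelli lemma, $u=0$ almost everywhere on $E$ and almost everywhere on the slits $\{iy:|y|>a\}$.

In fact $u$ vanishes at every point of the slits. In a small half-disc on either side of such a point, $u$ is bounded by the Poisson integral of its boundary values, and this integral tends to zero at the point. The sub-mean value inequality then gives $u=0$ there.

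*Step 2: a majorant.* The function $u$ is bounded by $\max(1,a)$ on the imaginary axis, and $u(\lambda)\le(\sigma+o(1))|\lambda|$. The Phragmén–Lindelöf theorem in each half-plane gives

$$u(\lambda)\le\max(1,a)+\sigma|\mathrm{Re}\,\lambda|.$$

Let $M(\lambda)=\mathrm{Re}\sqrt{\lambda^2+a^2}$, with the principal root. It is harmonic off the closed slits, and $M(\lambda)\ge|\mathrm{Re}\,\lambda|$. So $u-\sigma M$ is subharmonic and bounded above on the slit plane. Its boundary values are at most zero, except possibly at $\pm ia$ and $\infty$. The extended maximum principle yields $u\le\sigma M$. Since $u(1)=1$, we have $\sigma>0$.

*Step 3: energy.* In the right half-plane define

$$W=\min\{M-u/\sigma,\ \mathrm{Re}\,\lambda\}.$$

This function is nonnegative and superharmonic, and it equals $\mathrm{Re}\,\lambda$ almost everywhere on $E$. By (6),

$$W(r)\le\sqrt{r^2+a^2}-r\le a^2/(2r).\tag{7}$$

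A nonnegative harmonic function below $\mathrm{Re}\,\lambda$ is a multiple of $\mathrm{Re}\,\lambda$. So (7) shows that the greatest harmonic minorant of $W$ is zero. By the Riesz decomposition, there is a measure $\nu\ge0$ with

$$W(\lambda)=\frac1{2\pi}\int\log\left|\frac{\lambda+\bar\zeta}{\lambda-\zeta}\right|d\nu(\zeta).$$

Take $\lambda=r$, multiply by $r$, and let $r\to\infty$. Fatou's lemma and (7) give $\int\mathrm{Re}\,\zeta\,d\nu\le\pi a^2/2$.

The Dirichlet integral of a Green potential equals its energy, and $|\nabla W|=1$ almost everywhere on $E$. Therefore

$$\operatorname{Area}(E)\le\iint|\nabla W|^2=\int W\,d\nu\le\int\mathrm{Re}\,\zeta\,d\nu\le\tfrac\pi2a^2.\qquad∎$$

### B. Delays that attain the area law up to a constant

By scaling the gains we may take $a=1$. For a nonincreasing $g\colon[1,\infty)\to[0,\infty)$, let

$$\Lambda_g=\{\lambda:|\lambda|\ge1,\ \mathrm{Re}\,\lambda\le g(|\lambda|)\}.$$

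As in the two-device model of [3], we mix quick and slow evaluations. Given a probability vector $m=(m_j)_{j\ge0}$ and $\varepsilon_0\in(0,1)$, let $\mu$ be the law on $[0,\infty)$ with Laplace transform

$$\hat\mu(s)=1-\varepsilon_0+\varepsilon_0k_1(s)k_2(s),\tag{8}$$

$$k_1(s)=\frac{1/5}{(1+8s)^2}+\frac{4/5}{(1+8s)^3},\qquad k_2(s)=\sum_jm_j\frac{2^j}{s+2^j}.$$

A delay drawn from $\mu$ is either zero or a sum of three or four exponential variables. Put

$$g_m(\rho)=\sum_jm_j\frac{2^j}{4^j+\rho^2}.$$

**Lemma 2** *There are absolute constants $\varepsilon_0,c_1\in(0,1/4)$ with the following property. If $|\lambda|\ge1$ and $\mathrm{Re}\,\lambda\le c_1g_m(|\lambda|)$, then every root of $s=\lambda\hat\mu(s)$ in $\{\mathrm{Re}\,s\ge-1/16\}$ satisfies $\mathrm{Re}\,s\le-c_1g_m(|\lambda|)$.*

PROOF For $v=8y$,

$$k_1(iy)=\frac{5-12v^2-v^4+2iv(v^2-7)}{5(1+v^2)^3}.$$

If $y\ge3/8$, then $\mathrm{Im}\,k_1(iy)\ge0$ and $\mathrm{Re}\,k_1(iy)\le-c/y^2$. Also $\mathrm{Re}\,k_2(iy)\ge0$ and $\mathrm{Im}\,k_2(iy)=-yg_m(y)$. By symmetry,

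$$y\,\mathrm{Im}\,\hat\mu(iy)\ge c\,\varepsilon_0\,g_m(|y|),\qquad|y|\ge3/8.\tag{9}$$

On $\{\mathrm{Re}\,s\ge-1/16\}$ we have $|\hat\mu(s)-1|+(1+|s|)|\hat\mu'(s)|\le C\varepsilon_0$. Hence a root $s=x+iy$ there satisfies

$$|\hat\mu(s)|^2\,\mathrm{Re}\,\lambda=\mathrm{Re}\big(s\,\overline{\hat\mu(s)}\big)=x+y\,\mathrm{Im}\,\hat\mu(iy)+\mathcal O(\varepsilon_0|x|).\tag{10}$$

Fix $\varepsilon_0$ small. Then $0.9|\lambda|\le|s|\le1.1|\lambda|$, and the error term in (10) is at most $|x|/10$.

If $|y|<3/8$, then $x>0.8$, and (10) gives $\mathrm{Re}\,\lambda>1/2$. This is impossible because $g_m\le1$. So (9) applies. Since $g_m(|y|)\ge g_m(|\lambda|)/4$, we get

$$x-|x|/10\le(2c_1-c\varepsilon_0/4)\,g_m(|\lambda|).$$

The claim follows by taking $c_1$ small. ∎

We now run (1) with $\alpha_n=\alpha$, omitting the term $f(\theta_{n-d_n})$ when $d_n>n$. Let $\mathcal F_n=\sigma(d_k,\xi_{k+1}:k<n)$. In place of (A2) we assume:

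(A3) The delay $d_n$ is independent of $\mathcal F_n$ and has the law of $\lfloor\tau/\alpha\rfloor$, where $\tau\sim\mu$. The noise satisfies $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le C_\xi(1+\|\theta_n\|^2)$.

**Theorem 2** *There is an absolute constant $c_0>0$ such that the following holds for every nonincreasing $g\ge0$ with $g(1)+\int_1^\infty g\le c_0$. The set $\Lambda_g$ is stabilizable. Moreover, there is a law $\mu$, depending only on $g$, such that under (A1) and (A3), for every $A$ with spectrum in $\Lambda_g$,*

$$\limsup_{n\to\infty}\mathbb E\|\theta_n\|^2\le C_A\,\alpha\qquad\text{for all }\alpha\le\alpha_A .$$

*The positive constants $C_A$ and $\alpha_A$ depend only on $A$, $g$ and $C_\xi$.*

PROOF Take $c_0=c_1/10$. Then $\sum_j2^jg(2^j)\le c_1/5$, so there is a probability vector with $c_1m_j\ge5\cdot2^jg(2^j)$ for all $j$. For $2^j\le\rho<2^{j+1}$,

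$$c_1g_m(\rho)\ge\frac{c_1m_j}{5\cdot2^j}\ge g(\rho).$$

By Lemma 2, $sI-\hat\mu(s)A$ is invertible for $\mathrm{Re}\,s\ge0$. In the rest of this proof, constants may depend on $A$, $g$ and $C_\xi$.

Consider the averaged schedule $w_{n,k}=\alpha\,\mathbb P(d_0=n-k)$. With $z=e^{\alpha s}$, its polynomials satisfy

$$\sum_nZ_n(A)z^{-n}=\frac z\alpha\Delta_\alpha(s)^{-1},\qquad\Delta_\alpha(s)=\frac{e^{\alpha s}-1}{\alpha}I-\mathbb E[e^{-s\alpha d_0}]A .$$

Restrict $s$ to $\mathrm{Re}\,s\ge0$, $|\mathrm{Im}\,s|\le\pi/\alpha$. There $|e^{\alpha s}-1|\ge c\alpha|s|$, so the first term of $\Delta_\alpha$ dominates for large $|s|$. On bounded sets, $\Delta_\alpha(s)\to sI-\hat\mu(s)A$ uniformly as $\alpha\to0$. Hence $\|\Delta_\alpha(s)^{-1}\|\le C/(1+|s|)$ for small $\alpha$. Parseval's identity gives

$$\sum_n\|Z_n(A)\|^2\le C/\alpha.\tag{11}$$

The same argument applies, uniformly, to scalars $\lambda$ in a compact subset of $\Lambda_g$. Thus $\Lambda_g$ is stabilizable.

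Iteration (1) is the averaged recursion driven by the martingale differences

$$\eta_{n+1}=\xi_{n+1}+A\theta_{n-d_n}-\mathbb E[A\theta_{n-d_n}\mid\mathcal F_n].$$

So $\theta_n=Z_n(A)\theta_0+\alpha\sum_{k<n}Z_{n-1-k}(A)\eta_{k+1}$. Let $v_n=\mathbb E\|\theta_n\|^2$, with $v_n=0$ for $n<0$. By orthogonality,

$$v_n\le\|Z_n(A)\theta_0\|^2+C\alpha^2\sum_{k<n}\|Z_{n-1-k}(A)\|^2\big(1+v_k+\mathbb E\,v_{k-d_0}\big).$$

By (11), $(v_n)$ is bounded when $\alpha$ is small. Its upper limit $\bar v$ then satisfies $\bar v\le C\alpha(1+2\bar v)$, which gives the result. ∎

**Corollary 1** *For a nonincreasing $g\ge0$, the set $\Lambda_{\varepsilon g}$ is stabilizable for some $\varepsilon>0$ if and only if $\int_1^\infty g<\infty$.*

PROOF Sufficiency is Theorem 2. The part of $\Lambda_{\varepsilon g}$ in the right half-plane has area at least $2\int_1^\infty\min(\rho,\varepsilon g(\rho))\,d\rho$, so necessity follows from Theorem 1. ∎

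### C. Bounded spectra

To obtain the right exponents for a bounded range of eigenvalues, we need two more properties of schedules. The first says that once $\psi$ is flat, it stays nearly constant over a long range. The second says that $Z$ is then nearly bounded by an exponential in the right half-plane.

**Lemma 3** *Let $Z$ be a nonconstant schedule polynomial and $R>0$. Then*

$$\psi(R)-\psi(R')\le2R'q(R)\qquad\text{for all }R'\ge R.\tag{12}$$

*If $|\lambda|=R$ and $\mathrm{Re}\,\lambda>0$, then*

$$\log|Z(\lambda)|\le\psi(R)\,\mathrm{Re}\,\lambda+64R^2q(R)+2R\big[\psi(\mathrm{Re}\,\lambda)-\psi(R)\big].\tag{13}$$

PROOF *Step 1: a change of time.* Represent $Z$ by (4) with $w\equiv1$, and take $\log x_R$ as the new time variable. It runs over $[0,L]$, where $L=U(R)$. In the new time, $X_z=x_{zR}$ solves

$$\dot X_z(t)=z\,e^{\ell(t)}X_z(t-\ell(t)),\qquad0\le\ell(t)\le t,\tag{14}$$

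where $\ell$ is the delay measured in the new time. We have $X_1(t)=e^t$ and $X_z(L)=Z(zR)$. We claim that

$$B:=\int_0^L\min(\ell,1)\,dt\le2R^2q(R).\tag{15}$$

Consider $\dot y(t)=-y(t)+y(t-\ell(t))+\varphi(t)$ with $y(0)=0$. Then $y(L)=\int_0^L\Gamma\varphi$, where $\Gamma(s)$ is the value at $L$ of the unforced solution that vanishes before $s$ and jumps to one at $s$. That solution satisfies

$$y(t)=e^{s-t}+\int_s^te^{s'-t}\,y(s'-\ell(s'))\,ds',$$

so $0\le\Gamma\le1$.

Let $N(t)=e^{-t}\partial_zX_z(t)|_{z=1}$. Differentiating (14) shows that $N$ solves the forced equation with $\varphi=1$, and that $t-N(t)$ solves it with $\varphi=\ell$. Since $L-N(L)=U(R)-RU'(R)=R^2q(R)$,

$$R^2q(R)=\int_0^L(1-\Gamma)=\int_0^L\Gamma\ell .$$

Adding the two expressions proves (15), because $1-\Gamma+\Gamma\ell\ge\min(\ell,1)$.

*Step 2: proof of (12).* Let $K=R'/R\ge1$ and $y(t)=\exp\int_0^tKe^{-K\ell}$. Then $y(t-\ell)\ge e^{-K\ell}y(t)$, so $y$ is a subsolution of (14) with $z=K$. Hence

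$$U(KR)\ge K\int_0^Le^{-K\ell}\,dt\ge KL-K^2B .$$

Divide by $KR$ and use (15).

*Step 3: short rods.* Call the rod at $t$ *short* if $\ell(t)\le1/10$, and *long* otherwise. Let $Y_z(s,t)$ be the series (5) for (14), restricted to short rods contained in $[s,t]$. As a function of $t$, it solves

$$\dot Y=z\chi e^{\ell}\,Y(t-\ell),\qquad Y(s)=1,\qquad\chi=\mathbb 1\{\ell\le1/10,\ t-\ell\ge s\}.$$

Following the method of the generalized characteristic equation [21], we look for $Y=\exp\int_s^t\beta$, where

$$\beta(t)=z\chi(t)\exp\Big(\ell(t)-\int_{t-\ell(t)}^t\beta\Big).$$

For $|z|\le1$, the right side is a contraction of the ball $\{\|\beta\|_\infty\le2\}$ into itself. Its fixed point satisfies $|\beta-z\chi|\le4|z|\chi\ell$.

Let $B_{s,t}=\int_s^t\min(\ell,1)$. Then $\int_s^t(1-\chi)\le10B_{s,t}+\frac1{10}\mathbb 1\{s>0\}$. For $z=\lambda/R$ and $x=\mathrm{Re}\,z\in(0,1]$, it follows that

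$$|Y_z(s,t)|\le e^{x(t-s)+4B_{s,t}},\qquad Y_x(s,t)\ge2^{-\mathbb 1\{s>0\}}e^{x(t-s)-14xB_{s,t}}.\tag{16}$$

*Step 4: long rods.* Group the configurations in the series for $X_z(L)$ by their long rods. Each gap $[s,t]$ left by the long rods contributes a factor $Y_z(s,t)$. The gaps have total length $L$ minus the lengths of the long rods, and every gap except the first follows a long rod.

Let $\Xi(\cdot)$ be the series (5) on $[0,L]$ with $h(t)=t-\ell(t)$ and weight $w=e^{(1-x)\ell}\,\mathbb 1\{\ell>1/10\}$. By (16),

$$|X_z(L)|\le e^{xL+4B}\,\Xi(1),\qquad X_x(L)\ge e^{xL-14xB}\,\Xi(x/2).$$

Lemma 1, applied to $\Xi$, gives $\log\Xi(1)\le(2/x)\log\Xi(x/2)$. Therefore

$$\log|Z(\lambda)|\le xL+32B+\frac2x\big[U(xR)-xL\big].$$

Together with (15), this is (13). ∎

**Theorem 3** *There are absolute constants $c,C,\kappa_0>0$ such that the following hold for $\kappa\ge\kappa_0$.*

*(a) Let $Z$ be a nonconstant schedule polynomial, $0<\phi\le\pi/2$ and $\gamma\ge0$. Suppose that $|Z(\rho e^{i\phi})|\le e^{-\gamma}$ for all $\rho\in[1,\kappa]$ outside a set of length at most $1/\kappa$. Then*

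$$\cos\phi\le C\,\frac{(\log\kappa)^{2/3}}{\kappa^2},\qquad\deg Z\ge c\,\gamma\,\frac{\kappa^4}{(\log\kappa)^{4/3}} .$$

*(b) There is a deterministic time-invariant schedule with $|Z_n(\lambda)|\le C\kappa^{10}e^{-cn/\kappa^4}$ for all $n$, whenever $1\le|\lambda|\le\kappa$ and $\mathrm{Re}\,\lambda\le c/\kappa$.*

PROOF OF (a) Put $T=\psi(1)=U(1)>0$. Choose $R\in[\kappa/2,\kappa]$ with $q(R)\le\frac2\kappa\int_{\kappa/2}^\kappa q$. For $1\le b\le R/4$, define

$$v(\lambda)=\log|Z(\lambda)|-\psi(R)\,\mathrm{Re}\,\lambda,\qquad I(b)=\int_0^R\frac{s^3q(s)}{(b+s)^4}\,ds .$$

*Step 1: a contour inequality.* We use a variant of Carleman's formula [22]. On the sector $S=\{|\lambda|<R,\ 0<\arg\lambda<\phi\}$, let

$$\zeta=e^{-i\phi}\lambda,\qquad\omega=\frac{\zeta}{1+\zeta^2/R^2},\qquad\Phi=\frac1{(b+\omega)^2},\qquad P=\mathrm{Re}\,\Phi .$$

Since $1/\omega=1/\zeta+\zeta/R^2$, the point $\omega$ lies in the closed fourth quadrant. It is real or infinite on the arc $|\lambda|=R$ and on the ray $\arg\lambda=\phi$. So $\Phi$ is holomorphic near $\bar S$, we have $\mathrm{Im}\,\Phi\ge0$ in $S$, and $\mathrm{Im}\,\Phi=0$ on the arc and the ray.

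On $[0,R]$ the normal derivative of $v$ vanishes, because $v(\bar\lambda)=v(\lambda)$. Green's formula and the Cauchy–Riemann equations give

$$\oint_{\partial S}v\,dP=2\pi\sum_{\lambda\in S:\,Z(\lambda)=0}\mathrm{Im}\,\Phi(\lambda)\ \ge0,\tag{17}$$

with counterclockwise orientation and zeros counted with multiplicity. Zeros on the arc or the ray give integrable singularities and add nothing to the sum.

*Step 2: the three sides.* On the real segment, $v(r)=r\int_r^Rq$. So this side contributes $-\int_0^RqJ$, where $J(s)=\int_0^sP(r)\,dr-sP(s)$. If $\Phi$ were $(b+\zeta)^{-2}$, then with $\zeta=se^{-i\phi}$ the value of $J(s)$ would be

$$\mathrm{Re}\,\frac{s\zeta}{b(b+\zeta)^2}=\frac{s^2\,[2bs+(b^2+s^2)\cos\phi]}{b\,|b+\zeta|^4}\ge\frac{2s^3}{(b+s)^4}.$$

The difference $|\Phi-(b+\zeta)^{-2}|$ is at most $Cs^3/(R^2(b+s)^3)$. For $s\le R/2$, this follows from $|\omega-\zeta|\le2s^3/R^2$ and the fact that $|b+\omega|$ and $|b+\zeta|$ are comparable to $b+s$. For $s>R/2$, both terms are $\mathcal O(R^{-2})$. Hence

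$$J(s)\ge\frac{2s^3}{(b+s)^4}-\frac{Cs^4}{R^2(b+s)^3}.$$

On the arc, write $\zeta=Re^{-i\beta}$ and $x=R\sin\beta$, so that $x\le\mathrm{Re}\,\lambda$. Here $P=4\cos^2\beta/(R+2b\cos\beta)^2$. Thus $dP$ is a positive measure bounded by $8x\,|dx|/R^4$. By (13) and the monotonicity of $\psi$, the arc contributes at most

$$Cq(R)+CR^{-3}\int_0^Rs^2q(s)\,ds .$$

On the ray, traversed inwards, $dP$ is a positive measure in $\rho=|\lambda|$. Its density is at most $2/b^3$, and at least $c/b^3$ on $[b,2b]$. By Lemma 1, $v\le T$ for $\rho\le1$, and $v\le\kappa T$ on the exceptional set. Elsewhere $v\le-\gamma-\rho\,\psi(R)\cos\phi$.

Inserting these three estimates in (17) gives

$$2I(b)+c\,\frac{\gamma+b\,\psi(R)\cos\phi}{b^2}\le\frac{4T}{b^3}+Cq(R)+C\int_0^Rq(s)\Big[\frac{s^2}{R^3}+\frac{s^4}{R^2(b+s)^3}\Big]ds.\tag{18}$$

*Step 3: absorbing the errors.* Let $0<\eta'<\eta<1/8$ be constants chosen below, and put

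$$b_*=\frac{\eta'\kappa}{(\log\kappa)^{1/3}},\qquad I_*=\max_{1\le b\le b_*}b^3I(b).$$

For $b\le b_*$, split the last two terms of (18) into three parts.

- The second kernel on $[0,\eta\kappa]$ and the first kernel on $[b_*,\eta\kappa]$ are at most $C\eta^2s^3/(b+s)^4$. They contribute at most $C\eta^2I(b)$.

- The range $s\ge\eta\kappa$ and the term $Cq(R)$ contribute at most $C[\psi(\eta\kappa)-\psi(\kappa)]/\kappa$. By (12), this is at most $Cq(s)$ for every $s\le\eta\kappa$. Averaging over $[b_*,\eta\kappa]$ against $ds/s$ bounds it by $CI(b)/\log(\eta/\eta')$.

- The first kernel on $[0,b_*]$ contributes at most $C\kappa^{-3}(T+I_*\log\kappa)$. Indeed, $s^2q(s)\le U(s)\le T$ for $s\le1$, and $\int_{b'}^{2b'}s^2q\le CI_*$ for $1\le b'\le b_*$.

Choose $\eta$ and then $\eta'$ so that the first two parts add up to at most $I(b)$. Multiplying (18) by $b^3$ gives

$$b^3I(b)+c\big[\gamma b+b^2\psi(R)\cos\phi\big]\le CT+C\eta'^3I_* .$$

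Decrease $\eta'$ so that $C\eta'^3\le1/2$, and maximize over $b$. We obtain

$$I_*\le CT,\qquad\gamma b_*+b_*^2\,\psi(R)\cos\phi\le CT.\tag{19}$$

*Step 4: conclusion.* By (19), $\psi(b)-\psi(2b)\le CT/b^2$ for $1\le b\le b_*$. Summing over dyadic scales gives $\psi(b_0)-\psi(2b_*)\le CT/b_0^2$ for $2\le b_0\le b_*$. Also $\psi(b_0)\ge T/b_0$, because $U$ is nondecreasing. Taking $b_0$ to be a large constant, we get $\psi(2b_*)\ge c_2T$ for large $\kappa$, with an absolute $c_2\in(0,1)$.

Some $s_*\in[b_*,2b_*]$ has $q(s_*)\le CT/b_*^3$. Apply (12) at $s_*$. For a small constant $c_3$ and large $\kappa$, the point $r_*=c_3b_*^3$ exceeds $\kappa$ and satisfies $\psi(r_*)\ge c_2T/2$. So $\psi(R)\ge c_2T/2$, and (19) gives $\cos\phi\le C/b_*^2$. This is the first claim.

Finally, since $Z$ has nonnegative coefficients and $\psi\le T$ on $[1,\infty)$,

$$\deg Z\cdot\log(4/c_2)\ge U(r_*)-U(c_2r_*/4)\ge c_2Tr_*/4 .$$

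By (19), $T\ge c\gamma b_*$. Hence $\deg Z\ge c\gamma b_*^4$, which is the second claim. ∎

PROOF OF (b) In (8), put all the mass of $m$ on the index $j$ with $\Omega=2^j\in[\kappa,2\kappa)$. Then $g_m\ge1/(4\kappa)$ on $[1,\kappa]$. Let $1\le|\lambda|\le\kappa$ and $\mathrm{Re}\,\lambda\le c_1/(4\kappa)$. Write

$$\frac1{s-\lambda\hat\mu(s)}=\frac{(s+1/8)^3(s+\Omega)}{Q_\lambda(s)},$$

where $Q_\lambda$ is monic of degree five. By Lemma 2, its roots satisfy $\mathrm{Re}\,s\le-2c_4/\kappa$, with $c_4=c_1/8$. They also satisfy $|s|\le4\kappa$, because $|\hat\mu(s)|\le2$ for $|s|\ge4\kappa$.

Let $\alpha=c_4/(25\kappa^3)$ and $w_{n,k}=\alpha\mu_{n-k}$, where $\sum_l\mu_lz^{-l}=\hat\mu((z-1)/\alpha)$. This substitution turns each exponential factor of (8) into the generating function of a geometric law. So $\mu_l\ge0$, and $w$ is a schedule. Inverting the generating function of (3) gives

$$Z_n(\lambda)=\frac1{2\pi i}\oint\frac{(1+\alpha s)^n}{s-\lambda\hat\mu(s)}\,ds,$$

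where we integrate over the boundary of $\{|s|\le5\kappa,\ \mathrm{Re}\,s\le-c_4/\kappa\}$. On this contour, $|1+\alpha s|^2\le1-\alpha c_4/\kappa$, $|Q_\lambda(s)|\ge(c_4/\kappa)^5$, and $|(s+1/8)^3(s+\Omega)|\le C\kappa^4$. Its length is $\mathcal O(\kappa)$. The bound follows. ∎

## IV. Applications

### A. The gain margin of a delay-stabilized root

Suppose that $A$ has an unstable eigenvalue with argument $\phi\in(0,\pi/2)$, and that its scale is uncertain. Equivalently, keep the delays fixed and multiply all step sizes by a common factor. Let $G(\phi)$ be the supremum of the $\kappa$ for which $\{\rho e^{i\phi}:1\le\rho\le\kappa\}$ is stabilizable.

**Corollary 2** *Let $\delta=\cos\phi$. Then $G(\phi)\le C\delta^{-1/2}\log^{1/3}(2/\delta)$, and $G(\phi)\ge c\,\delta^{-1/2}$ when $\delta$ is small enough. A Borel set invariant under multiplication by positive numbers is stabilizable if and only if it is contained in $\{\lambda\ne0:\mathrm{Re}\,\lambda\le0\}$.*

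PROOF The upper bound follows from Remark 2 and Theorem 3(a). Theorem 3(b) covers the segment when $\kappa\delta\le c/\kappa$, which gives the lower bound.

By the upper bound and conjugation, no nonreal ray in the open right half-plane is stabilizable. On $[0,\infty)$ we have $Z_n\ge1$. Conversely, after scaling, Theorem 3(b) covers every compact subset of $\{\lambda\ne0:\mathrm{Re}\,\lambda\le0\}$. ∎

For scale-invariant sets of eigenvalues, delay therefore extends the Hurwitz condition exactly to the punctured imaginary axis. Beyond that axis, it stabilizes only within windows of step sizes whose endpoints have a bounded ratio.

### B. Bilinear games

Consider $\min_x\max_yx^\top Hy$, where $H$ is square with singular values in $[1,\kappa]$. Simultaneous gradient descent-ascent uses $f(x,y)=(-Hy,H^\top x)$. Let $N(\kappa,\varepsilon)$ be the least $n$ for which some deterministic schedule guarantees $\|\theta_n\|\le\varepsilon\|\theta_0\|$ for all such games and all $\theta_0$, without noise.

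**Corollary 3** *For $\kappa\ge\kappa_0$ and $0<\varepsilon<1$,*

$$c\,\frac{\kappa^4}{(\log\kappa)^{4/3}}\log\frac1\varepsilon\ \le\ N(\kappa,\varepsilon)\ \le\ C\kappa^4\log\frac\kappa\varepsilon .$$

PROOF The matrix $A$ is skew-symmetric, with eigenvalues $\pm i\rho$ for the singular values $\rho$ of $H$. So the worst-case ratio $\|\theta_n\|/\|\theta_0\|$ equals $\max_{1\le\rho\le\kappa}|Z_n(i\rho)|$. Apply Theorem 3 with $\phi=\pi/2$ and $\gamma=\log(1/\varepsilon)$, and use $\deg Z_n\le n$. ∎

With gains of both signs, the optimal complexity is of order $\kappa\log(1/\varepsilon)$ [14], [15]. Corollary 3 shows that stale gradients with positive gains are enough for last-iterate convergence. It also shows that giving up negative gains raises the exponent from one to four, whatever delays, step sizes and nonnegative momentum the two players share.

## V. Conclusion

For affine problems with nonnegative scalar gains and delays that do not depend on the observations, the stabilizing effect of delay is limited by area. Giving up stability on $(-ia,ia)$, while keeping it on the rest of the imaginary axis, allows an area of order $a^2$ in the right half-plane to be stabilized, and no more. Time-invariant delay laws reach this limit up to a constant. They also reach the optimal gain margin near the axis and the optimal complexity for bilinear games, up to logarithmic factors.

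We do not know whether the constant $\pi/2$ is optimal, or whether the logarithms in Theorem 3 are needed. The limitations carry over to any class of problems that contains the corresponding affine ones, but Theorem 2 makes no claim for nonlinear fields. Delays that differ between coordinates or depend on the data are also outside our analysis.

## References

[1] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Statist.*, vol. 22, 1951.

[2] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency, 2008.

[3] A. Mahajan, S.-I. Niculescu, and M. Vidyasagar, "Constant step-size stochastic approximation with delayed updates," in *IEEE Conf. Decision and Control*, 2024.

[4] A. Adibi *et al.*, "Stochastic approximation with delayed updates: Finite-time rates under Markovian sampling," in *AISTATS*, 2024.

[5] A. Redder, A. Ramaswamy, and H. Karl, "Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays," arXiv:2305.07091, 2023.

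[6] N. Giladi, M. Shpigel Nacson, E. Hoffer, and D. Soudry, "At stability's edge: How to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks?" arXiv:1909.12340, 2019.

[7] C. Abdallah, P. Dorato, J. Benitez-Read, and R. Byrne, "Delayed positive feedback can stabilize oscillatory systems," in *American Control Conf.*, 1993.

[8] W. Michiels and S.-I. Niculescu, *Stability, Control, and Computation for Time-Delay Systems*, 2nd ed. SIAM, 2014.

[9] F. M. Atay, "Distributed delays facilitate amplitude death of coupled oscillators," *Phys. Rev. Lett.*, vol. 91, 2003.

[10] W. Michiels, V. Van Assche, and S.-I. Niculescu, "Stabilization of time-delay systems with a controlled time-varying delay and applications," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[11] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Autom. Control*, vol. 30, 1985.

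[12] P. P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[13] G. Gidel *et al.*, "Negative momentum for improved game dynamics," in *AISTATS*, 2019.

[14] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, "Accelerating smooth games by manipulating spectral shapes," in *AISTATS*, 2020.

[15] H. Shugart and J. M. Altschuler, "Negative stepsizes make gradient-descent-ascent converge," arXiv:2505.01423, 2025.

[16] A. D. Scott and A. D. Sokal, "The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma," *J. Stat. Phys.*, vol. 118, 2005.

[17] M. Chudnovsky and P. Seymour, "The roots of the independence polynomial of a clawfree graph," *J. Combin. Theory Ser. B*, vol. 97, 2007.

[18] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

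[19] N. S. Landkof, *Foundations of Modern Potential Theory*. Springer, 1972.

[20] S. Lalley, G. Lawler, and H. Narayanan, "Geometric interpretation of half-plane capacity," *Electron. Commun. Probab.*, vol. 14, 2009.

[21] I. Győri and G. Ladas, *Oscillation Theory of Delay Differential Equations: With Applications*. Oxford University Press, 1991.

[22] B. Ya. Levin, *Lectures on Entire Functions*. American Mathematical Society, 1996.
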